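# A Universal Gate Set for Fair Composition, and Its Exponential Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individually fair classifiers need not remain fair when their outputs are combined, even by an OR. We ask whether there is a fixed, finite library of fairness-preserving gates from which every fairness-preserving combination can be assembled to any accuracy, as Boolean functions are assembled from NAND. The answer depends on how often a gate may run the same classifier. With at most two runs per input, no finite library can approximate OR arbitrarily well. With three, an explicit library of four gates is universal. Universality is unavoidably expensive: over every finite library, a fair OR with error $\varepsilon$ runs the underlying classifiers $2^{\Omega(1/\varepsilon^2)}$ times in expectation, and our library matches this bound. A procedure whose fairness is proved as a whole needs only $O(1/\varepsilon^2)$ runs.

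## 1 Introduction

A decision about a person is often assembled from the verdicts of several classifiers. *Individual fairness* [3] asks that similar people be accepted with similar probabilities. Dwork and Ilvento [4] showed that this property is fragile: the OR or the AND of fair classifiers may be unfair. They concluded that a system cannot safely be judged by testing its classifiers one at a time.

A natural response is to test the connectives as well. Call a procedure for combining classifiers a *fair gate* if it produces a fair classifier whenever its inputs are fair. Any circuit of fair gates is fair. An auditor could therefore approve a short list of gates once, and afterwards accept every system wired together from that list. Can such a list be complete, and what does it cost to use one?

Our running example is a scholarship board with two fair, randomized screening procedures. The board can rerun them but cannot look inside them. It wants a fair rule that almost always accepts an applicant whom either procedure is certain to accept, and almost always rejects one whom both are certain to reject. We call such a rule a *fair OR*, and write $\varepsilon$ for its error.

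**Two-Call Compositions** (Section 4). Suppose each gate runs each of its inputs at most twice. Then every finite library has an error floor for fair OR, however large the circuit. This covers every finite collection of fair randomized functions of one verdict per input.

**Three-Call Compositions** (Section 5). We give a fair gate, Review, that runs two classifiers three times each. Together with negation, random choice and a constant, it approximates every fairness-preserving combination of any number of classifiers. The circuits are exactly fair, and only their agreement with the target is approximate. A fair OR takes $O(1/\varepsilon^2)$ gates.

**The Cost of Composition** (Section 6). Over any finite library, a fair OR requires depth $\Omega(1/\varepsilon^2)$ and $2^{\Omega(1/\varepsilon^2)}$ expected runs of the screening procedures. This holds even when gates are adaptive and skip the runs they do not need. Both bounds are tight. In contrast, one gate designed for the given $\varepsilon$ uses $O(1/\varepsilon^2)$ runs (Section 3).

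**Implications of Our Results.** Certifying fairness from a fixed list of approved parts need not sacrifice any expressive power. It does sacrifice efficiency, exponentially and for every list, already for the OR of two classifiers.

### 1.1 Related Work

Dwork and Ilvento [4] introduced functional composition for individual fairness. They showed that OR is safe when all acceptance probabilities are at least $1/2$, and they used random choice among classifiers as a general remedy for competing tasks. Later work treats pipelines [5] and cohort selection [2]. To our knowledge, the existence of a finite generating set for fair compositions has not been considered. Our gates are Bernoulli factories [10, 13] that use a bounded number of samples.

The closest mathematical work concerns neural networks with 1-Lipschitz layers. Huster *et al* [9] showed that sup-norm-constrained ReLU networks cannot approximate the absolute value. Zhang *et al* [14] showed that no choice of one-variable 1-Lipschitz activations lets such networks approximate the maximum of two numbers. Anil *et al* [1] and Murari *et al* [12] obtain universality from layers that compute maxima exactly. Eckstein [6] proves density when only the whole network is constrained.

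An exact maximum is unavailable to us, because a gate sees finitely many samples and so computes a polynomial. Our positive result builds maxima from a fixed cubic. Our negative results apply to nonlinear gates with any number of inputs.

We borrow three classical ideas: McShane's representation of Lipschitz functions by cones [11], subgradient descent with geometrically shrinking steps [8], and the principle behind Glaeser's inequality [7], that a nonnegative smooth function has a small derivative wherever it is small.

## 2 Preliminary Definitions and Assumptions

### 2.1 General Terminology

Let $U$ be a universe of individuals with a metric $\mathcal D$. A randomized binary classifier that accepts $u$ with probability $p_u$ is *individually fair* if $|p_u-p_v|\le \mathcal D(u,v)$ for all $u,v\in U$. A *call* is a run of a classifier on the individual under consideration, with fresh randomness.

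**Definition 1 (Gate).** A gate with $k\ge0$ inputs is a finite decision tree with leaves labeled $0$ or $1$. Each internal node either tosses a coin of fixed bias or calls one of $k$ input classifiers.

If the inputs accept with probabilities $x\in[0,1]^k$, the gate accepts with probability $G(x)$ for a polynomial $G$. Let $m_i(x)$ be the expected number of calls to input $i$.

For a call node $\nu$, let $\pi_\nu(x)$ be the probability of reaching it. Let $\Delta_\nu(x)\in[-1,1]$ be the acceptance probability of its 1-branch minus that of its 0-branch. Differentiating node by node gives
$$\partial_iG=\sum_{\nu\text{ calls }i}\pi_\nu\Delta_\nu,\qquad m_i=\sum_{\nu\text{ calls }i}\pi_\nu\ \ge\ |\partial_iG|. \tag{1}$$

### 2.2 Fair Gates and Circuits

**Definition 2 (Fair Gate).** A gate is fair if, for every $(U,\mathcal D)$, it turns individually fair inputs into an individually fair classifier.

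**Observation 3.** *A gate is fair if and only if $|G(x)-G(y)|\le\|x-y\|_\infty$ on $[0,1]^k$. Equivalently, $\sum_i|\partial_iG|\le1$ on $[0,1]^k$.*

Sufficiency is immediate. For necessity, take two individuals at distance $\|x-y\|_\infty$, whom the $i$th classifier accepts with probabilities $x_i$ and $y_i$. From now on, "1-Lipschitz" refers to the sup norm.

**Definition 4 (Library and Circuit).** A *library* is a finite set of fair gates. It is *$r$-call* if no execution of any of its gates calls one input more than $r$ times. A *circuit* is a finite acyclic network whose nodes are input classifiers or library gates applied to earlier nodes. A node may feed several inputs, and each call runs it afresh.

Every node of a circuit computes a 1-Lipschitz polynomial. The gates of an $r$-call library have degree at most $r$ in each variable.

**Definition 5 (Universality).** A library is universal if, for every $k$, its circuits uniformly approximate every 1-Lipschitz function $F:[0,1]^k\to[0,1]$.

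By the argument for Observation 3, these $F$ include the acceptance function of every black-box procedure that preserves fairness for all metrics.

## 3 The Fair OR Problem

**Definition 6 ($\varepsilon$-OR).** A circuit on two classifiers with acceptance polynomial $f(p,q)$ is an $\varepsilon$-OR if $f(0,0)\le\varepsilon$ and $f(1,0),f(0,1),f(1,1)\ge1-\varepsilon$.

Any circuit uniformly within $\varepsilon$ of $\max(p,q)$ qualifies. The ordinary OR, $p+q-pq$, is not a fair gate, since its partial derivatives sum to $2$ at the origin. If the board may design a new gate for each $\varepsilon$, its problem is easy.

**Proposition 7.** *For $0<\varepsilon<1$, there is an $\varepsilon$-OR consisting of one fair gate with $2\lceil\varepsilon^{-2}\rceil$ inputs, each called once.*

*Proof.* Let $n=\lceil\varepsilon^{-2}\rceil$ and
$$g(a,b)=\tfrac12\Big(a+b+\sqrt{(a-b)^2+\varepsilon^2}\Big),$$
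so that $\max(a,b)\le g(a,b)\le\max(a,b)+\varepsilon/2$. The gate computes the mean $A$ of the first $n$ verdicts and the mean $B$ of the other $n$. It accepts with probability $g(A,B)/(1+\varepsilon)$.

We have $g_a,g_b\ge0$, $g_a+g_b=1$, and $|g_{aa}|,|g_{bb}|\le1/(2\varepsilon)$. The derivative of $\mathbb E g(A,B)$ in one of the first $n$ input probabilities is the expected effect of switching that verdict from $0$ to $1$. It therefore lies between $0$ and $\frac1n\big(\mathbb E g_a(A,B)+\frac1{2\varepsilon n}\big)$. The other inputs are symmetric. The $2n$ derivatives sum to at most $1+\varepsilon$, so the gate is fair.

Wiring the first $n$ inputs to one classifier and the rest to the other gives an $\varepsilon$-OR. ∎

The obstacles below thus come from fixing the library before the accuracy is chosen.

## 4 Two-Call Composition

Two calls already allow useful nonlinear behavior. Given verdicts $X_1,X_2$ of one classifier and $Y_1,Y_2$ of the other, accept with probability
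$$\tfrac14\big(X_1+X_2+Y_1+Y_2+(Y_1-X_1)(Y_2-X_2)\big).$$
This fair gate computes $\frac{p+q}2+\frac{(p-q)^2}4$, which is a $\frac14$-OR. One might hope to drive the error to zero by composing such gates. This cannot be done.

**Theorem 8.** *For every two-call library there is an $\varepsilon>0$ such that no circuit over the library is an $\varepsilon$-OR. In particular, no two-call library is universal.*

### 4.1 Sharpness

We measure how close a node is to a perfect fair OR. Let $o=(\frac12,\frac12)$. For a 1-Lipschitz polynomial $f:[0,1]^2\to[0,1]$, define the *loss vector* $\ell(f)\in[0,2]^3$ by
$$\ell^1=1-2\big(f(1,0)-f(o)\big),\quad \ell^2=1-2\big(f(0,1)-f(o)\big),\quad \ell^3=1-2\big(f(o)-f(0,0)\big).$$
This vector is nonzero. Otherwise the Lipschitz condition would force $f(\frac12+t,\frac12-t)=f(o)+|t|$, which is not a polynomial.

For nonzero $\ell\ge0$, write $|\ell|=\ell^1+\ell^2+\ell^3$ and
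$$\Phi(\ell)=\sum_{j=1}^3\frac1{(\ell^j+|\ell|)^2},\qquad\text{so that}\qquad \frac3{4|\ell|^2}\le\Phi(\ell)\le\frac3{|\ell|^2}. \tag{2}$$
The function $\Phi$ is convex, and it decreases in each coordinate.

**Definition 9 (Sharpness).** The sharpness of $f$ is $\sigma(f)=\max\{\Phi(\ell(f)),\Phi(\ell(1-f))\}$.

The inputs $p,q$ and all constants have sharpness less than $3$. An $\varepsilon$-OR has $\ell^1+\ell^3\le4\varepsilon$ and $\ell^2+\ell^3\le4\varepsilon$, and hence
$$\sigma(f)\ge\frac{3}{256\,\varepsilon^2}. \tag{3}$$

### 4.2 The Effect of One Gate

For an affine gate, the loss of the output is an average of losses. The next lemma shows that a nonlinear gate can do very little better than averaging. Set $\theta=0$ if $G$ has degree at most two in each variable, and $\theta=1$ otherwise.

**Lemma 10.** *Let $G$ be a polynomial that is 1-Lipschitz on $[0,1]^k$, and let $\eta>0$. There are $K,\lambda_0>0$ with the following property. Suppose that $\xi\in[-1,1]^k$, that $X$ and $X+\xi/2$ lie in $[0,1]^k$, and that $a_i=\partial_iG(X)\ge0$ for $1\le i\le k$. Put*
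$$a_0=1-\sum_{i\ge1}a_i,\qquad \Lambda=1-2\big(G(X+\xi/2)-G(X)\big).$$
*For $0<\lambda\le\lambda_0$ with $\Lambda\le\lambda$, put $d_0=\lambda$ and $d_i=\min(1-\xi_i-\Lambda,\lambda)$. Then*
$$\sum_{i=0}^ka_id_i\le\frac\eta\lambda\sum_{i=0}^ka_id_i^2+K\theta\lambda^3 .$$

The proof is in Appendix A. The convexity of $\Phi$ absorbs the quadratic term, as we now show.

**Lemma 11.** *For every fair gate $G$ there are constants $K,\sigma_G>0$ with the following property. Let $f=G(f_1,\dots,f_k)$ be a node with $\sigma=\sigma(f)\ge\sigma_G$. Put*
$$X=(f_i(o))_i,\quad a_i=|\partial_iG(X)|,\quad I=\{i:\sigma(f_i)\ge\sigma/4\},\quad \alpha=\sum_{i\in I}a_i.$$
*Then*
$$\sigma\le\sum_{i\in I}a_i\,\sigma(f_i)+(1-\alpha)\frac\sigma4+K\theta .$$

*Proof.* Complementing $f$ or some of the $f_i$ changes neither sharpness nor the $a_i$. It replaces $G$ by one of finitely many 1-Lipschitz polynomials with the same $\theta$. We may therefore assume that $\sigma=\Phi(\Lambda)$ for $\Lambda=\ell(f)$, and that every $\partial_iG(X)\ge0$.

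Put $\lambda=4|\Lambda|$, which by (2) is small when $\sigma_G$ is large. Let $a_0=1-\sum_{i\ge1}a_i$. Define vectors $d_i\in\mathbb R^3$ by $d_0^j=\lambda$ and $d_i^j=\min(\ell^j(f_i)-\Lambda^j,\lambda)$.

Lemma 10 applies to each coordinate $j$, with $\xi_i=1-\ell^j(f_i)$. For $j=1,2$ we use $G$ at $X$. For $j=3$ we use $1-G(\mathbf 1-x)$ at $\mathbf 1-X$.

The points $\Lambda$ and $\Lambda+d_i$ lie in the convex set $\{\ell\ge0:0<|\ell|\le13|\Lambda|\}$. The three linear forms in (2) are independent, so on this set the Hessian of $\Phi$ is at least $2c_1\lambda^{-4}$ times the identity. Also $-c_2\lambda^{-3}\le\partial_j\Phi(\Lambda)\le0$. Here $c_1,c_2>0$ are absolute constants. With $V=\sum_{i=0}^k a_i\|d_i\|_2^2$, Taylor's theorem and Lemma 10 give
$$\sum_{i=0}^ka_i\Phi(\Lambda+d_i)\ \ge\ \sigma-c_2\lambda^{-3}\Big(\frac\eta\lambda V+O(\theta\lambda^3)\Big)+c_1\lambda^{-4}V .$$
For $\eta=c_1/c_2$, the right side is $\sigma-O(\theta)$.

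If some coordinate of $d_i$ equals $\lambda$, then $|\Lambda+d_i|\ge4|\Lambda|$, and (2) gives $\Phi(\Lambda+d_i)\le\sigma/4$. Otherwise $\Lambda+d_i=\ell(f_i)$. Thus $\Phi(\Lambda+d_i)$ is at most $\sigma(f_i)$ for $i\in I$, and at most $\sigma/4$ for every other $i$, including $i=0$. ∎

*Proof of Theorem 8.* Every gate has $\theta=0$. By Lemma 11, a node of sharpness at least $\sigma_G$ has a child that is at least as sharp. By induction, no node has sharpness above $\max(3,\max_G\sigma_G)$. For small $\varepsilon$, this rules out (3). ∎

## 5 Three-Call Composition

The cubic term in Lemma 10 is the only room left, and one simple gate makes full use of it.

> **Algorithm 1: Review$(C,C')$**
>
> 1. Call $C$ three times, obtaining $X_1,X_2,X_3$.
> 2. Call $C'$ three times, obtaining $Y_1,Y_2,Y_3$.
> 3. Accept with probability $\frac13\big(X_1+X_2+X_3+\prod_{j=1}^3(Y_j-X_j)\big)$.

The product is $+1$ only when $\sum_jX_j\in\{0,2\}$, and $-1$ only when $\sum_jX_j\in\{1,3\}$. So step 3 specifies a valid probability. By independence,
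$$\mathrm{Review}(p,q)=p+\tfrac13(q-p)^3 .$$
The partial derivatives $1-(q-p)^2$ and $(q-p)^2$ are nonnegative and sum to $1$, so Review is fair.

Let $\mathcal L$ consist of Review, the constant $0$, $\mathrm{Not}(p)=1-p$, and $\mathrm{Mix}(p,q)=(p+q)/2$. Mix returns the verdict of a uniformly chosen input.

**Theorem 12.** *The library $\mathcal L$ is universal. More precisely, for $0<\varepsilon\le1/2$:*

1. *$\max(p,q)$ and $\min(p,q)$ are approximated within $\varepsilon$ by circuits with $O(\varepsilon^{-2})$ gates.*
2. *Every 1-Lipschitz $F:[0,1]^k\to[0,1]$ is approximated within $\varepsilon$ by a circuit of depth $O(k^3\varepsilon^{-2}\log^3(1/\varepsilon))$.*

The idea is that Review shrinks a large disagreement quickly and a small one very slowly. After many rounds, all large disagreements have nearly the same size, and only their sign remains. This lets a circuit compare two acceptance probabilities.

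**Lemma 13.** *For each $s^*\in(0,1]$ there are $s\in[\frac23s^*,s^*]$ and a circuit of $O(s^{-2})$ Review gates computing $\mathrm{Step}(r,x)=r+\tau(x-r)$, where $\tau$ is odd and*
$$s\,(1+s^2/d^2)^{-1/2}\le\tau(d)\le s\qquad(0<d\le1).$$

*Proof.* The map $\tau_1(d)=d-d^3/3$ is odd and increasing on $[-1,1]$. Let $\tau_n$ be its $n$th iterate. Since $\mathrm{Review}(x,r)=r+\tau_1(x-r)$, applying $\mathrm{Review}(\cdot,r)$ to $x$ a total of $n$ times gives $r+\tau_n(x-r)$.

For $0<d\le1$, the quantity
$$\tau_1(d)^{-2}-d^{-2}=\sum_{j\ge1}(j+1)3^{-j}d^{2j-2}$$
is at least $2/3$ and increases with $d$. Put $s_n=\tau_n(1)$. Telescoping gives
$$s_n^{-2}\ge1+2n/3,\qquad \tau_n(d)^{-2}-d^{-2}\le s_n^{-2}-1.$$
Also $\tau_n(d)\le s_n$ and $s_{n+1}\ge\frac23s_n$. Take the least $n$ with $s_n\le s^*$, and set $s=s_n$ and $\tau=\tau_n$. ∎

*Proof of Theorem 12(1).* The number $\mu=\max(p,q)$ is the median of $p,q,1$, and we find it by descent. Start with $r=p$. An *update* uses three Mix gates to average $r$, $\mathrm{Step}(r,p)$, $\mathrm{Step}(r,q)$ and $\mathrm{Step}(r,1)$:
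$$r\ \leftarrow\ r+\tfrac14\big(\tau(p-r)+\tau(q-r)+\tau(1-r)\big).$$
This moves $r$ by at most $3s/4$.

If $|r-\mu|\ge s$, two of the three terms point toward $\mu$ and have size at least $s/\sqrt2$. The distance to $\mu$ then falls by at least $(\sqrt2-1)s/4>s/10$. If $|r-\mu|<s$, the new distance is below $2s$. Hence forty updates take any distance at most $6s$ to a distance at most $2s$.

In phase $j=1,2,\dots$, perform forty updates with $s^*=2^{-j}$. By induction, the phase starts at distance at most $4\cdot2^{-j}\le6s$ and ends at distance at most $2\cdot2^{-j}$. It uses $O(4^j)$ gates. Stopping once $2\cdot2^{-j}\le\varepsilon$ gives $O(\varepsilon^{-2})$ gates in total. The minimum follows by negation. ∎

For general $F$ we also need translations.

**Lemma 14.** *For $a\in[0,1]$ and $0<\eta\le1/2$, a circuit with $O(\eta^{-2})$ gates approximates $\max(p-a,0)$ within $O(\eta\log(1/\eta))$.*

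*Proof.* Mix and the constants $0,1$ produce a constant within $\eta$ of $a$ using $O(\log(1/\eta))$ gates. Part (1) then gives $r=\max(p,a)$ up to error $O(\eta)$. The rest of the circuit is 1-Lipschitz in $r$, so we may analyze it as if $r$ were exact.

Let $\rho$, initially $a$, be the amount still to be subtracted. It will not depend on $p$, and we maintain $r\ge\rho$. While $\rho\ge16\eta$, run the following stage.

1. Apply Lemma 13 with $s^*=\sqrt{\eta\rho}\le\rho/4$.
2. Perform $r\leftarrow\mathrm{Step}(r,0)$ a total of $n=\lfloor\rho/(2s)\rfloor$ times.
3. Decrease $\rho$ by $ns$, which lies in $[\rho/4,\rho/2]$.

Each step subtracts at most $s$. This preserves the invariant and keeps $r\ge\rho/2$ during the stage. By Lemma 13, each step then subtracts at least $s-2s^3/\rho^2$. The stage therefore subtracts $ns$ up to an error of $s^2/\rho\le\eta$.

There are $O(\log(1/\eta))$ stages, and at the end $\rho<16\eta$. This gives the error bound. A stage uses $O(\rho/s^3)=O(\eta^{-3/2}\rho^{-1/2})$ gates. The values of $\rho$ decrease geometrically and are at least $16\eta$, so these costs sum to $O(\eta^{-2})$. ∎

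*Proof of Theorem 12(2).* Let $Z\subset[0,1]^k$ be a grid of $O(1/\varepsilon)^k$ points that comes within $\varepsilon$ of every point of the cube. Let $\operatorname{clip}$ denote truncation to $[0,1]$. Since $F$ is 1-Lipschitz, the function
$$\max_{z\in Z}\ \min_{i,\pm}\ \operatorname{clip}\big(F(z)\pm(x_i-z_i)\big)=\max_{z\in Z}\ \operatorname{clip}\big(F(z)-\|x-z\|_\infty\big)$$
lies between $F-2\varepsilon$ and $F$.

Each innermost term is a clipped translate of $x_i$ or $1-x_i$, by an amount in $[-1,1]$. Lemma 14 and Not approximate it within $\varepsilon$ in depth $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

Arrange the maxima and minima as a binary tree of depth $D=O(k\log(1/\varepsilon))$, and approximate each within $\varepsilon/D$. Errors add along paths, so the total error is at most $4\varepsilon$. The depth is $O(D^3/\varepsilon^2)$. Rescaling $\varepsilon$ completes the proof. ∎

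## 6 The Cost of Composition

The circuit for OR is small, but each Review gate makes six calls, and these multiply from layer to layer. We now show that no other library avoids this growth.

Define the *cost* of a node as the expected number of calls that one run of it makes to the two original classifiers, on an individual with $p=q=\frac12$.

**Theorem 15.** *For every library there is a $c>0$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-OR over the library has cost at least $2^{c/\varepsilon^2}$ and depth at least $c/\varepsilon^2$. Over $\mathcal L$ there is an $\varepsilon$-OR with cost $2^{O(1/\varepsilon^2)}$ and depth $O(1/\varepsilon^2)$.*

Depth alone does not force a high cost, since a circuit of Mix gates makes only one call. We need to know that nonlinear gates make extra calls to the inputs that matter.

**Lemma 16.** *Let $G$ be a fair gate whose polynomial is not affine. There is a $\gamma>0$ with the following property. If $X\in[0,1]^k$, $I\subseteq\{1,\dots,k\}$, and $|X_i-\frac12|\le\gamma$ for all $i\in I$, then*
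$$J_I(X):=1-\sum_{i\in I}a_i+\sum_{i\in I}a_i\ln\frac{m_i}{a_i}\ \ge\ \gamma .$$
*Here $a_i=|\partial_iG(X)|$ and $m_i=m_i(X)$, and terms with $a_i=0$ are zero.*

*Proof.* By (1), $a_i\le m_i$, and $m_i$ is bounded. So $J_I$ is continuous and nonnegative. By compactness, it suffices to rule out $J_I(X)=0$ when $X_i=\frac12$ for all $i\in I$.

Suppose this happens. Remove from $I$ the indices with $a_i=0$, and complement inputs so that $\partial_iG(X)=a_i$. Then $\sum_Ia_i=1$, and $m_i=a_i$ for $i\in I$. By (1), every call to an input in $I$ that is reached with positive probability has $\Delta_\nu(X)=1$. Its answer therefore determines the output almost surely.

A second such call in the same execution would have $\Delta_\nu(X)=0$, because both of its answers have positive probability. So almost surely at most one call is made to $I$. This remains true at any $x$ that agrees with $X$ outside $I$, since an execution that is possible at $x$ is also possible at $X$. Hence, for some constant $a$, the polynomial
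$$R(x)=G(x)-a-\sum_{i\in I}a_ix_i$$
vanishes on that slice of the cube.

Fairness gives, throughout the cube,
$$\sum_{j\notin I}|\partial_jR|\le1-\sum_{i\in I}\partial_iG=-\sum_{i\in I}\partial_iR. \tag{4}$$
Since $G$ is not affine, $R\not\equiv0$. So for some $y\in[0,1]^{I^c}$ we can write
$$R\big(x_I,\ X_{I^c}+t(y-X_{I^c})\big)=t^nR_n(x_I)+(\text{higher powers of }t),$$
with $n\ge1$ and $R_n\not\equiv0$. By (4), the derivative in $t$ is $O(t^n)$ as $t\downarrow0$. But its leading term is $nt^{n-1}R_n(x_I)$, a contradiction. ∎

*Proof of Theorem 15.* The upper bounds follow from Theorem 12(1), since a circuit of depth $L$ over $\mathcal L$ has cost at most $6^L$.

For the lower bound, choose $K$ and $\gamma$ so that Lemma 11 holds for all gates of the library and Lemma 16 holds for all its non-affine gates. Put $\kappa=\min(1/5,\gamma/(2K))$. Choose $\sigma_*$ larger than $3$, $8/(3\kappa)$ and every $\sigma_G$. Take it large enough that every $f$ with $\sigma(f)\ge\sigma_*/4$ satisfies
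$$|f(o)-\tfrac12|\le\gamma,\qquad e^{\kappa\sigma(f)}-2\ge\frac{e^{\kappa\sigma(f)}}{1+\gamma/2}. \tag{5}$$
The first condition can be met because $\ell^1\ge2f(o)-1$ and $\ell^3\ge1-2f(o)$.

Let $b=\frac12e^{-\kappa\sigma_*}$ and $\Gamma(s)=b(e^{\kappa s}-2)$. This function is convex and increasing, and $\Gamma(3)<0$. We prove by induction that every node $f$, with cost $N$ and sharpness $\sigma$, satisfies $N\ge\Gamma(\sigma)$.

**Case 1: $\sigma\le\sigma_*$.** If $\sigma\le3$, which includes the input nodes, there is nothing to prove. Otherwise (2) gives $|f(1,0)-f(0,0)|\ge\frac12$. A run behaves identically for all individuals until it first calls an original classifier. So it makes such a call with probability at least $\frac12$, and $N\ge\frac12\ge\Gamma(\sigma)$.

In the remaining cases write $f=G(f_1,\dots,f_k)$ and use the notation of Lemma 11. Let child $i$ have cost $N_i$ and sharpness $\sigma_i$, and put $m_i=m_i(X)$. Linearity of expectation gives $N=\sum_im_iN_i$.

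**Case 2: $\sigma>\sigma_*$ and $G$ is affine.** After complementing as in Lemma 11,
$$\ell(f)=a_0(1,1,1)+\sum_{i\ge1}a_i\ell(f_i).$$
Convexity of $\Phi$ gives $\sigma\le3a_0+\sum_{i\ge1}a_i\sigma_i$. By (1) and Jensen's inequality,
$$N\ge\sum_{i\ge1}a_iN_i\ge a_0\Gamma(3)+\sum_{i\ge1}a_i\Gamma(\sigma_i)\ge\Gamma(\sigma).$$

**Case 3: $\sigma>\sigma_*$ and $G$ is not affine.** Lemma 11 gives
$$\kappa\sum_{i\in I}a_i(\sigma_i-\sigma)\ \ge\ \tfrac34\kappa\sigma(1-\alpha)-\kappa K\ \ge\ 2(1-\alpha)-\gamma/2 .$$
We use $e^t\ge1+t$ and then Lemma 16, which applies by (5):
$$\sum_{i\in I}m_ie^{\kappa(\sigma_i-\sigma)}\ \ge\ \sum_{i\in I}a_i\Big(1+\kappa(\sigma_i-\sigma)+\ln\frac{m_i}{a_i}\Big)\ \ge\ 1+J_I(X)-\frac\gamma2\ \ge\ 1+\frac\gamma2 .$$
By the inductive hypothesis and (5), $N\ge\sum_{i\in I}m_i\Gamma(\sigma_i)\ge be^{\kappa\sigma}$. This completes the induction.

The cost bound now follows from (3). If every gate makes at most $M\ge2$ calls, a circuit of depth $L$ has cost at most $M^L$. This gives the depth bound. ∎

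## 7 Conclusions and Future Work

**Conclusion 1.** *A finite set of fair gates generates all fair black-box compositions, to any accuracy.* Three calls per input are necessary and sufficient for such a set.

**Conclusion 2.** *Reasoning about the whole system can be exponentially more efficient than using approved parts.* The scholarship board needs $O(1/\varepsilon^2)$ screenings if it may prove its own rule fair, and $2^{\Theta(1/\varepsilon^2)}$ with the best fixed library.

### 7.1 Future Work

Our lower bounds concern gates that make boundedly many fresh calls and are fair for all input probabilities. They do not cover classifiers that disclose their probabilities, where a maximum can simply be computed. Nor do they cover gates that are fair only under a promise about their inputs, such as the OR in [4] of classifiers that accept with probability at least $1/2$. It would be useful to know whether a finite library with checkable promises can achieve polynomial cost. We also do not know the optimal dependence on $k$ in Theorem 12(2), or whether its logarithmic factors are needed.

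## Appendix A: Proof of Lemma 10

We show that the partial derivatives of $G$ change little along the segment from $X$ to $X+\xi/2$. Throughout, $\lesssim$ hides constants that depend only on $G$. We assume $\lambda_0\le1/16$ and write $V=\sum_{i=0}^ka_id_i^2$. The Lipschitz condition gives $\Lambda\ge0$.

### A.1 Setup

Reflect each coordinate with $\xi_i<0$, by $x_i\mapsto1-x_i$, and keep the names $G,X,\xi$ for the reflected objects. Only finitely many polynomials arise in this way. Now $\xi\in[0,1]^k$. Define
$$w_i=\partial_iG,\qquad H_{ij}=\partial_i\partial_jG,\qquad \delta_i=\min(1-\xi_i-\Lambda,\lambda)\in[-\lambda,\lambda].$$
An unreflected coordinate has $d_i=\delta_i$ and $w_i(X)=a_i$. A reflected one has $d_i=\lambda$ and $w_i(X)=-a_i$.

Let $S=\{i:\delta_i<\lambda\}$ and $T=\{i:\xi_i\ge\frac12\}$, so that $S\subseteq T$. Put
$$\psi=1-\sum_{i\in S}w_i,\qquad Q=\lambda\psi+\sum_{i\in S}\delta_iw_i=\lambda\Big(1-\sum_{i\in T}w_i\Big)+\sum_{i\in T}\delta_iw_i .$$
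Then
$$\sum_{i=0}^ka_id_i\le Q(X),\qquad \lambda^2\psi(X)\le2V,\qquad \sum_{i\in T}|w_i(X)|\,\delta_i^2\le V. \tag{6}$$
For the first inequality, the difference between the two sides is the sum of $a_i(\lambda-\delta_i)$ over reflected $i\in S$. For the second, $\psi(X)$ is at most twice the sum of those $a_i$, $i\ge0$, with $d_i=\lambda$. The third uses $|\delta_i|\le|d_i|$. It remains to bound $Q(X)$.

Let $z_i=\delta_i$ for $i\in S$ and $z_i=0$ otherwise, and let $\zeta=\xi+z$. Thus $\zeta_i=1-\Lambda$ on $S$, and $0\le\zeta_i\le1-\Lambda-\lambda$ off $S$. Define
$$\varphi=1-\Lambda-\zeta\cdot\nabla G=(1-\Lambda)\Big(1-\sum_i|w_i|\Big)+\sum_i\big((1-\Lambda)|w_i|-\zeta_iw_i\big).$$
Every term on the right is nonnegative on the cube. For any index set $I$,
$$1-\sum_{i\in I}w_i=\Big(1-\sum_i|w_i|\Big)+\sum_{i\notin I}|w_i|+2\sum_{i\in I}\max(-w_i,0).$$
Comparing the two expansions term by term shows that, on the cube,
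$$\varphi\ge\lambda\psi\ge0,\qquad 0\le1-\sum_{i\in T}w_i\le4\varphi,\qquad w_i+\varphi\ge0\quad(i\in T). \tag{7}$$

Let $\operatorname{avg}$ denote the mean along the segment, and put $E=\operatorname{avg}\varphi$. Since $\operatorname{avg}(\xi\cdot\nabla G)=1-\Lambda$,
$$E+\operatorname{avg}\sum_{i\in S}\delta_iw_i=0,\qquad\text{and hence}\qquad \operatorname{avg}Q\le0. \tag{8}$$

### A.2 Derivative Estimates

The segment is the diagonal $s=t$ of the parallelogram
$$\Pi=\{X+t\zeta-sz:\ 0\le s,t\le\tfrac12\}.$$
Call the part with $t\in[\frac18,\frac38]$ its *middle*. A point of $\Pi$ equals $X+t\xi+(t-s)z$. So in the middle, the coordinates in $T$ lie in $[\frac1{32},\frac{31}{32}]$, and the others lie in $[0,1]$. Hence (7) holds on the middle even after the coordinates in $T$ are shifted by up to $2r$, where $r=1/64$.

For a polynomial $P$, let $\|P\|_y=\max_{\Pi+y}|P|$ and $\|P\|=\|P\|_0$. For fixed $s$, all our polynomials have degree at most $\deg G$ in $t$. Equivalence of norms on this finite-dimensional space gives
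$$\|P\|_y\lesssim\max_{\text{middle of }\Pi+y}|P|,\qquad \|\zeta\cdot\nabla P\|_y\lesssim\|P\|_y .$$
We use the first bound without comment, to extend estimates from the middle to the whole parallelogram. Since $\partial_i^2\varphi=-\zeta\cdot\nabla H_{ii}$, the second gives
$$\|\partial_i^2\varphi\|_y\lesssim\|H_{ii}\|_y. \tag{9}$$

**Claim.** *Let $0<h\le r$ and $A_i=\|w_i\|+\|\varphi\|/h+\theta h^2$. For $i,j\in T$,*
$$\text{(a)}\quad\|H_{ij}\|\lesssim\frac{\sqrt{A_iA_j}}h,\qquad\qquad \text{(b)}\quad\|\partial_i\varphi\|\lesssim\sqrt{\frac{A_i\|\varphi\|}h}.$$

*Proof of (a) when $\theta=1$.* Let $e_j$ be the $j$th unit vector. Expand the nonnegative functions $w_i+\varphi$ and $\varphi$ to first order at the shifts $\pm he_j$. This gives
$$h\|H_{ij}\|\lesssim\|w_i\|+\|\varphi\|+h^2\le A_i.$$
By symmetry, the same bound holds with $A_j$.

*Proof of (a) when $\theta=0$.* Now second-order Taylor expansions in a single variable are exact. Put $B_i(y)=\|w_i\|_y+\|\varphi\|_y$ and $B_i=B_i(0)\le A_i$. It suffices to show that $\|H_{ij}\|\lesssim\sqrt{B_iB_j}$.

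Let $y$ be supported on $T$ with $\|y\|_\infty\le r$, and let $0<\rho\le r$. For $x$ in the middle of $\Pi+y$, the two values $\varphi(x\pm\rho e_i)$ are nonnegative and sum to $2\varphi(x)+\rho^2\partial_i^2\varphi(x)$. By (9),
$$\|\varphi\|_{y\pm\rho e_i}\lesssim\|\varphi\|_y+\rho^2\|H_{ii}\|_y. \tag{10}$$
Since $w_i$ is affine in $x_i$, (7) gives $0\le w_i(x)\pm\rho H_{ii}(x)+\varphi(x\pm\rho e_i)$. Therefore $\rho\|H_{ii}\|_y\lesssim B_i(y)+\rho^2\|H_{ii}\|_y$. Taking $\rho$ to be a small constant yields
$$\|H_{ii}\|_y\lesssim B_i(y). \tag{11}$$
This settles the case $i=j$.

For $i\ne j$, put $\beta_{ij}=\|\partial_jH_{ii}\|$ and $M_\rho=B_i+\rho^2(\beta_{ji}+B_j)$. By (10) and (11), $\|\varphi\|_{\pm\rho e_j}\lesssim M_\rho$. Moreover,
$$w_i(x\pm\rho e_j)=w_i(x)\pm\rho H_{ij}(x)+\tfrac12\rho^2\partial_iH_{jj}(x).$$
Nonnegativity of $w_i+\varphi$ now gives $\rho\|H_{ij}\|\lesssim M_\rho$. The same expansion then gives $B_i(\pm\rho e_j)\lesssim M_\rho$.

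Next apply (11) at $y=\pm\rho e_j$ to the identity $H_{ii}(x+\rho e_j)-H_{ii}(x-\rho e_j)=2\rho\,\partial_jH_{ii}(x)$. This gives $\rho\beta_{ij}\lesssim M_\rho$. Altogether,
$$\rho\big(\|H_{ij}\|+\beta_{ij}\big)\lesssim B_i+\rho^2(\beta_{ji}+B_j). \tag{12}$$

Assume without loss of generality that $B_i\le B_j$. Exchanging $i$ and $j$ in (12) and taking $\rho=r$ gives $\beta_{ji}\lesssim B_j+\beta_{ij}$. Substitute this into (12). For $\rho$ at most a small constant $c$, the term $\rho^2\beta_{ij}$ is absorbed on the left, leaving
$$\rho\|H_{ij}\|\lesssim B_i+\rho^2B_j.$$
Take $\rho=c\sqrt{B_i/B_j}$, or let $\rho\to0$ if $B_i=0$.

*Proof of (b).* Expand $\varphi\ge0$ to second order at the shifts $\pm\rho e_i$, where $0<\rho\le h$. By (9) and (a),
$$\rho\|\partial_i\varphi\|\lesssim\|\varphi\|+\rho^2\|H_{ii}\|+\theta\rho^3\lesssim\|\varphi\|+\rho^2A_i/h .$$
Take $\rho=\sqrt{h\|\varphi\|/A_i}\le h$, or let $\rho\to0$ if $\|\varphi\|=0$. This proves the claim.

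### A.3 Completing the Proof

Set $h=R\lambda$, where the large constant $R$ will be chosen below and $\lambda_0\le r/R$. The constants hidden in $\lesssim$ do not depend on $R$. Let $\omega_i=\max_\Pi w_i-\min_\Pi w_i$, and put
$$W=\frac1h\sum_{i\in T}A_i\delta_i^2,\qquad Y=\sum_{i\in T}\omega_i|\delta_i| .$$
By Cauchy–Schwarz, $\sum_{i\in T}|\delta_i|\sqrt{A_i/h}\lesssim\sqrt W$.

On the segment, $\varphi$ is a nonnegative polynomial of bounded degree with mean $E$, so $\varphi\lesssim E$ there. Moving off the segment in the direction $z$ and using (b) gives $\|\varphi\|\lesssim E+\sqrt{W\|\varphi\|}$. Hence $\|\varphi\|\lesssim E+W$.

The derivatives of $w_i$ in the parameters $t$ and $s$ are $-\partial_i\varphi$ and $-\sum_jz_jH_{ij}$. The claim therefore gives
$$\omega_i\lesssim\sqrt{A_i(E+W)/h}\qquad(i\in T). \tag{13}$$
Since $\|w_i\|\le|w_i(X)|+\omega_i$, it follows that
$$A_i\lesssim|w_i(X)|+(E+W)/h+\theta h^2.$$
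Multiply by $\delta_i^2/h$, sum over $T$, and use (6):
$$W\lesssim\frac V{R\lambda}+\frac{E+W}{R^2}+\theta R\lambda^3 .$$
For large $R$, the term $W/R^2$ is absorbed on the left. Using (13) again,
$$Y\lesssim\sqrt{W(E+W)}\lesssim\frac E{\sqrt R}+\sqrt R\,W\lesssim\frac{E+V/\lambda}{\sqrt R}+\theta R^{3/2}\lambda^3. \tag{14}$$

If $Q(X)\le0$, the lemma follows from (6). Otherwise, by (8) and (6),
$$E\le-\sum_{i\in S}\delta_iw_i(X)+Y\le\lambda\psi(X)+Y\le2V/\lambda+Y .$$
For large $R$, substituting this into (14) gives
$$Y\lesssim \frac{V}{\lambda\sqrt R}+\theta R^{3/2}\lambda^3.$$

Finally, the second expression for $Q$ and (7) give $Q(X)-Q(x)\le4\lambda\varphi(X)+Y$ for every $x$ on the segment. Averaging and using (8),
$$Q(X)\lesssim\lambda E+Y\lesssim\big(\lambda+R^{-1/2}\big)\frac V\lambda+\theta R^{3/2}\lambda^3 .$$
Choose $R$ large, and then $\lambda_0$ small, so that the coefficient of $V/\lambda$, including the hidden constant, is at most $\eta$. With (6), this proves the lemma. ∎
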